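# TAPERED MÖBIUS LEARNING: HOW FAST A FOLDED NETWORK CAN FORGET ITS ENTRANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Möbius Learning, data streams enter a ring of $P$ block groups at different points and make $L$ passes. The groups do not commute, so the prediction depends on the entrance. We determine how small this dependence can be made by choosing one residual scale per call, shared by all streams and independent of the weights. Constant scales leave a worst-case gap of order $1/L$. For analytic blocks, with any non-expansive linear carry between calls, the optimal gap is $\exp(-(\pi^2/2+o(1))L/\log L)$, uniformly in $P$. An explicit double-exponential taper attains this rate at every width. For blocks with $r$ bounded derivatives, the optimal gap has order $L^{-r}$. The cyclic structure matters: if a stream may also traverse a long ring backward, no scales achieve better than polynomial decay.

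## 1 INTRODUCTION

Möbius Learning trains shared block groups in all cyclic orders (Zhu, 2026; Anonymous, 2026). One set of weights thus defines $P$ predictors, and they disagree. For the Small model of Anonymous (2026, Table 3), the best entrance exceeds the mean accuracy by 0.53 points at one pass and by 0.18 points at eight. The population analysis in that work starts from identical groups, which remain identical, so its entrances agree exactly. It leaves open how closely they can agree when the groups are unrelated.

Looped models often multiply each residual branch by a scale proportional to $1/L$ (Wang et al., 2026a), and scales that vary across steps have also been studied (Wang et al., 2026b). Scales indexed by the call number keep every worker busy at every step and add no communication.

Question: *How closely can residual scales alone make all entrances agree, whatever the weights?*

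Our contributions are:

- **The optimal rate and its constant.** For analytic blocks, the best worst-case gap is $\exp(-(\pi^2/2+o(1))L/\log L)$ (Theorem 1). The lower bound covers every nonnegative schedule, however irregular.
- **Rates at lower smoothness.** We give matching bounds for $C^r$ and Gevrey blocks. Here the lower bounds already hold for plain residual networks of width two (Theorem 2).
- **A separation from other orders.** Adding the reversed order forces a gap of at least $L^{-3}/512$ when $P\ge16L$ (Theorem 3).

We also derive consequences for gradient interference and for data reassignment. The proofs use ideas from numerical quadrature and Fourier analysis, and the closest noncommutative results come from quantum control. Appendix B discusses these sources.

## 2 METHODOLOGY

### 2.1 Cyclic Depth Folding with Residual Scales

**Rings.** A *ring* consists of:

- a finite-dimensional real normed space $\mathcal H$;
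- a linear *carry* $Q$ with $\|Q\|\le1$;
- an embedded input $h_*$ with $Qh_*=h_*$;
- a linear functional $R$, representing one logit, with $RQ=R$ and $\|R\|\le1$;
- branches $f_i:[0,1]\times\mathcal H\to\mathcal H$, indexed by $i\in\mathbb Z_P$, where $P\ge2$.

A *schedule* is a nonnegative vector $(\eta_0,\dots,\eta_{K-1})$ with sum one, where $K=LP$. Any other fixed total can be absorbed into the branches. The path from entrance $s$ is

$$h_{s,0}=h_*,\qquad h_{s,n+1}=Qh_{s,n}+\eta_nf_{s+n}(\eta_n,h_{s,n}).\tag{1}$$

A ring is *plain* if $Q=I$ and the branches do not depend on $\eta$. Dependence on $\eta$ arises when a group contains several sublayers that share one scale. A general carry allows a decaying memory or a list of earlier states for skip connections. The latter is $Q(x_0,\dots,x_m)=(x_0,x_0,\dots,x_{m-1})$ in the maximum norm.

**Entrance gap.** We measure disagreement by

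$$\Delta=\max_{s,s'}|Rh_{s,K}-Rh_{s',K}|.$$

When $Q=I$, every unit functional is a valid readout, so our upper bounds control the whole final state.

### 2.2 Tapered Schedules

A probability density $w$ on $\mathbb R$, with time measured in passes, defines the schedule

$$\eta_n=\int_{n/P}^{(n+1)/P}w\ \Big/\int_0^Lw.\tag{2}$$

For $L\ge3$, the *double-exponential taper* is the density of

$$\frac L2+\lambda G+bU,\qquad b=\frac L{\sqrt{\log L}},\qquad\lambda=\frac{L-b}{2\log L}.\tag{3}$$

Here $G$ has density $g(t)\propto e^{-\cosh t}$, and $U$ is independent of $G$ and uniform on $[-\frac12,\frac12]$. This density depends only on $L$.

## 3 THEORETICAL UNDERSTANDING OF ENTRANCE DEPENDENCE

### 3.1 Theoretical Setting

Call a state *reachable* if finitely many calls, in any order and with nonnegative scales of total at most one, lead to it from $h_*$. We impose derivative bounds on $\Omega=[0,1]\times\mathcal B$, where $\mathcal B$ is some convex set containing the reachable states. The branches are continuously differentiable to the required order near $\Omega$, and $\mathbb R\times\mathcal H$ has norm $|\eta|+\|h\|$. For fixed $M\ge1$, define the classes

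$$\mathcal C^r:\ \|D^kf_i\|\le M\quad(0\le k\le r),\qquad\qquad\mathcal G^\alpha:\ \|D^kf_i\|\le M^{k+1}k!^{\alpha}\quad(k\ge0).$$

The class $\mathcal G^1$ is analytic, and $\mathcal G^\alpha$ with $\alpha>1$ is Gevrey. The optimal gap for a class $\mathcal F$ is

$$\Delta^*(\mathcal F)=\inf_{\text{schedules}}\ \sup_{\text{rings in }\mathcal F}\Delta.$$

All limits take $L\to\infty$. Constants and $o(1)$ terms depend only on $M$, $r$ and $\alpha$. They do not depend on $P$ or the width.

### 3.2 Forgetting the Entrance

How much can a schedule improve on constant scales?

**Theorem 1 (Optimal gap for analytic blocks).** *The constant schedule has worst-case gap $\Theta(1/L)$ over $\mathcal G^1$, whereas*

$$\Delta^*(\mathcal G^1)=\exp\left(-\Big(\frac{\pi^2}2+o(1)\Big)\frac L{\log L}\right).\tag{4}$$

*The taper (3) attains this rate.*

Quantitative versions are Propositions C.2 and C.5.

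Changing the entrance by $s$ amounts to sliding the schedule by $s/P$ of a pass along a fixed periodic sequence of blocks. If we slide it by a real amount $\tau$, the output is a periodic function of $\tau$. A periodic function that is analytic at scale $\rho$ is constant up to about $e^{-2\pi\rho}$.

Conversely, a ring can compute a product of Fourier coefficients of its own schedule. When the frequencies add up to one cycle per pass, the phase of that product reveals the entrance. A small gap therefore forces the Fourier transform to decay exponentially over a long range. The finite length of the schedule limits this decay.

**Theorem 2 (Optimal gaps at lower smoothness).** *For every integer $r\ge1$ and every $\alpha>1$,*

$$\Delta^*(\mathcal C^r)=\Theta(L^{-r}),\qquad\Delta^*(\mathcal G^\alpha)=\exp(-\Theta(L^{1/\alpha})).$$

*Both statements also hold for plain rings alone. For plain rings in $\mathcal G^1$, every schedule has worst-case gap at least $e^{-240L}/8$.*

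Thus no schedule improves the order $1/L$ when only one derivative is controlled. Each further derivative gains one factor of $L$.

### 3.3 Orders beyond Cyclic Shifts

LayerShuffle permits arbitrary block orders (Freiberger et al., 2024). Can scales reconcile those as well? On a long ring, one extra order already prevents the rate (4), even with the identity carry.

**Theorem 3 (Reversal forces a polynomial gap).** *Let $P\ge16L$. Apply the same schedule to the $P$ cyclic orders and to the order $P-1,\dots,1,0$, each repeated $L$ times. For every schedule, some ring in $\mathcal G^1$ of width two, with $Q=I$ and affine branches, has two of these outputs at least $1/(512L^3)$ apart.*

## 4 APPLICATIONS AND IMPLICATIONS

Write $\epsilon_L$ for any bound of the form (4).

**Parameter reuse.** Anonymous (2026) ask whether the learning signals from different depth roles interfere. Let $\mathcal L_{\text{Möbius}}$ be the mean cross-entropy when worker $s$ uses entrance $s$. Let $\mathcal L_{\text{standard}}$ be the same loss when every worker uses entrance zero. The workers' data distributions may differ, and the embedding and readout are shared.

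**Corollary 4 (Agreement of objectives and gradients).** *Use the taper (3) in both objectives. If every input and logit gives a ring in $\mathcal G^1$, then $|\mathcal L_{\text{Möbius}}-\mathcal L_{\text{standard}}|\le\epsilon_L$. The same holds for their derivatives along any smooth change of block parameters whose velocities $\dot f_i$ obey the $\mathcal G^1$ bounds.*

In this regime, the ring can be run from all entrances at once while producing almost exactly the gradient of standard looping. Any larger effect of depth-role superposition, helpful or harmful, can be removed by changing the scales alone.

**Data reuse.** Cyclic reassignment is itself a ring whose state is the parameter vector. Let $\ell_s(\Theta;D)$ be the loss on data $D$ at entrance $s$. Update $b$ of epoch $e$ takes a gradient step on

$$\widehat R_{e,b}(\Theta)=\frac1P\sum_s\ell_s(\Theta;D_{s+e,b}),\qquad0\le b<J_{\rm ep}.$$

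Train for $E=LP$ epochs with learning rates $T\eta_n$, where the total $T$ is fixed. Call $\Theta$ *tied* if all its groups are equal. Tied parameters give the same predictor at every entrance.

**Corollary 5 (Cyclic and random reassignment).** *Start from tied parameters, and suppose the $PJ_{\rm ep}$ maps $-T\nabla\widehat R_{e,b}$ form a plain ring in $\mathcal G^1$ under the Euclidean norm. With the taper (3), cyclic reassignment ends within $\epsilon_L$ of the tied subspace. In contrast, for fixed $P$ and $T$, there are linear losses for which independent random reassignment leaves root-mean-square distance $\Omega(E^{-1/2})$ under every deterministic schedule.*

Anonymous (2026) find the same leading test-risk gain for the two protocols. Corollary 5 separates them by a different measure, the asymmetry they leave between entrances.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked.

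## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix C proves all the stated results.

## A LIMITATIONS AND FUTURE WORK

The sharp lower bound in Theorem 1 uses a rotating carry and branches that depend on their scale. For plain analytic rings, we only place $\log(1/\Delta^*)$ between orders $L/\log L$ and $L$. We do not claim that the exponent in Theorem 3 is optimal.

The total residual scale is fixed, and the constants grow rapidly with $M$. Discontinuous expert routing and entrance-specific endpoints fall outside the model. The rates are asymptotic and do not predict the gain at the loop depths used in current experiments.

## B ADDITIONAL RELATED WORK

**Smooth windows.** Smooth weights accelerate ergodic averages (Das & Yorke, 2018), and periodization explains the accuracy of the trapezoidal rule (Trefethen & Weideman, 2014). Double-exponential decay comes from Takahasi & Mori (1974), and Sugihara (1997) studies its optimality for quadrature. Our upper bound extends the periodization argument from sums to nonlinear compositions. Exponential accuracy also occurs in analytic averaging (Neishtadt, 1984), and related cancellations appear in digitized adiabatic evolution (Kovalsky et al., 2022; An et al., 2025). Lemma C.4 is a form of the classical logarithmic-integral obstruction (Paley & Wiener, 1934). The new step in our lower bound is Lemma C.3, which makes that obstruction apply to every schedule.

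**Dynamical decoupling.** Quantum control asks a similar question about products of unitary exponentials. Concatenation cancels any fixed order at a cost exponential in that order (Khodjasteh & Lidar, 2005). For two alternating exponentials, Uhrig's timings achieve an order proportional to the number of steps (Uhrig, 2007; Yang & Liu, 2008). This is faster than (4), but it applies to that special class. Kim & Marvian (2026) treat larger groups at linear cost, cancelling the terms linear in the coupling. Our bounds cover nonlinear blocks at every order, are uniform in $P$, and have matching lower bounds.

## C THEORY: RESULTS AND PROOFS

**Proof roadmap.** Subsections C.1 and C.2 prove the upper bounds in Theorems 1 and 2. Subsections C.3 and C.4 prove their lower bounds. Subsection C.5 proves Theorem 3, and Subsection C.6 proves the corollaries.

Every ring in Subsections C.3–C.5 uses the maximum norm, starts at $h_*=0$, and reads out a coordinate $x$. Its branches are bounded by one on the unit ball, so that ball contains all reachable states. These rings satisfy the class bounds with $M=1$.

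### C.1 The Entrance as a Phase of the Schedule

Assume that for some $A,\beta\ge1$, the branches satisfy

$$\|f_i\|\le A,\qquad\|D^kf_i\|\le A\,k!\,\beta^{k-1}\quad(1\le k\le r)\qquad\text{on }\Omega.\tag{5}$$

Take a finitely supported nonnegative sequence $(\eta_m)_{m\in\mathbb Z}$ with sum at most one. Let $O(\eta)$ be the output when call $m$ uses branch $f_m$ and scale $\eta_m$. Since $Qh_*=h_*$ and $RQ=R$, zero-scale calls at either end have no effect. Hence $O$ is well defined and invariant under shifts by $P$. Entrance $s$ has output $O((\eta_{m-s})_m)$.

**Lemma C.1 (Stability).** $|O(\eta)-O(\eta')|\le2Ae^A\|\eta-\eta'\|_1$.

*Proof.* Let $d_m$ be the distance between the two states before call $m$, and let $\delta_m=|\eta_m-\eta'_m|$. Then

$$d_{m+1}\le d_m+A\delta_m+A\eta'_m(\delta_m+d_m)\le(1+A\eta'_m)d_m+2A\delta_m.$$

Iterate, using $\prod_m(1+A\eta'_m)\le e^A$. □

Thus $O$ extends continuously to sequences of infinite support. A shift by less than one pass changes the constant schedule by at most $2/L$ in $\ell^1$, so its gap is $O(1/L)$.

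**Proposition C.2 (Gap of a smooth taper).** *Assume (5), and put $c_A=(2+8Ae^{2A})^{-1}$. Let $w$ be a smooth probability density with mass $\varepsilon<1$ outside $[0,L]$. If $\rho>0$ satisfies*

$$\sum_{k=1}^r\|w^{(k)}\|_1\frac{\rho^k}{k!}\le\frac{c_A}\beta,\tag{6}$$

*then the schedule (2) has*

$$\Delta\le\frac{4\,r!}{(2\pi\rho)^r}+8Ae^A\varepsilon.$$

*Proof.* **1. A periodic function.** Define

$$\eta_m(\tau)=\int_{m/P}^{(m+1)/P}w(t+\tau)\,dt,\qquad Y(\tau)=O(\eta(\tau)).$$

Since $\eta_m(\tau+1)=\eta_{m+P}(\tau)$, the function $Y$ has period one. The schedule (2) lies at $\ell^1$ distance $2\varepsilon$ from $\eta(0)$. By Lemma C.1, the output of entrance $s$ is within $4Ae^A\varepsilon$ of $Y(-s/P)$. It remains to bound the oscillation of $Y$.

**2. Derivatives in the phase.** Let $Y_N$ be the output using only the calls $|m|\le N$, with states $h_m(\tau)$. Fix $\tau$ and write

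$$[u]=\sum_{k=1}^r\|u^{(k)}(\tau)\|\frac{\rho^k}{k!}.$$

The product rule and the chain rule for Taylor coefficients give

$$[\eta u]\le|\eta|\,[u]+[\eta]\,(\|u\|+[u]),\qquad[f_i\circ u]\le\sum_{k=1}^r\frac{\|D^kf_i\|}{k!}[u]^k.$$

By (5), the last sum is at most $2A[u]$ whenever $[u]\le1/(2\beta)$.

Put $a_m=[\eta_m]$ and $b_m=[h_m]$. Then $b_{-N}=0$, and (6) gives $\sum_ma_m\le c_A/\beta$. As long as $a_m+b_m\le1/(2\beta)$, the update rule gives

$$b_{m+1}\le b_m+2A\eta_m(a_m+b_m)+2Aa_m\le(1+2A\eta_m)b_m+4Aa_m.$$

Consequently $b_{m+1}\le4Ae^{2A}c_A/\beta$. By the choice of $c_A$, this implies $a_{m+1}+b_{m+1}\le1/(2\beta)$. The condition therefore holds at every call, and

$$|Y_N^{(r)}(\tau)|\le D:=\frac{r!}{2\rho^r}.$$

**3. Oscillation.** Lemma C.1 shows that $Y_N\to Y$ locally uniformly. Hence the $r$th distributional derivative of $Y$ is bounded by $D$. For $k\ne0$, the $k$th Fourier coefficient of $Y$ has modulus at most $D/(2\pi|k|)^r$. For $r\ge2$, the oscillation is therefore at most $4\zeta(2)D/(2\pi)^r$. For $r=1$, it is at most $D/2$ by periodicity. Both are below $4r!/(2\pi\rho)^r$. □

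### C.2 Upper Bounds

**Analytic blocks.** Condition (5) holds for every $r$, with $A=M^2$ and $\beta=M$. Fix $0<u<v<\pi/2$. Since

$$|e^{-\cosh(t+\mathrm iy)}|=e^{-\cosh t\,\cos y},$$

the integrals of $|g|$ along the lines $\operatorname{Im}z=y$, $|y|\le v$, are bounded by a constant $C_v$. Integrating Cauchy's formula over the centers of circles of radius $v$ gives $\|g^{(k)}\|_1\le C_vk!/v^k$.

In the taper (3), place one derivative on the uniform factor, which has total variation $2/b$. This yields

$$\|w^{(k)}\|_1\le\frac{2C_v}b\,\frac{(k-1)!}{(v\lambda)^{k-1}}.$$

With $\rho=u\lambda$, the left side of (6) is at most

$$\frac{2C_vu\lambda}{b(1-u/v)}=O\big((\log L)^{-1/2}\big),$$

uniformly in $r$. So (6) holds for large $L$. The mass outside $[0,L]$ is at most $\mathbb P(|G|>\log L)=O(e^{-L/2})$.

Take $r=\lfloor2\pi\rho\rfloor$. Then $r!/(2\pi\rho)^r\le r!/r^r\le e\sqrt r\,e^{-r}$, and $r=(\pi u+o(1))L/\log L$. The taper does not depend on $u$, so letting $u\uparrow\pi/2$ proves the upper bound in (4).

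**Gevrey blocks.** Let $\varphi$ be the infinite convolution of the uniform densities on $[0,j^{-\alpha}/\zeta(\alpha)]$, $j\ge1$. This is a smooth density on $[0,1]$ (Hörmander, 1983, Theorem 1.3.5). Differentiating each of its first $k$ factors once gives $\|\varphi^{(k)}\|_1\le B^kk!^\alpha$, with $B=2\zeta(\alpha)$. Use $w(t)=\varphi(t/L)/L$, so that $\varepsilon=0$.

For $k\le r$ we have $k!\le r^{k-1}$. Thus (5) holds with $A=M^2$ and $\beta=Mr^{\alpha-1}$. Put $\kappa=c_A/(2M)$ and $\rho=\kappa L/(Br^{\alpha-1})$. The left side of (6) is at most $r^{1-\alpha}\sum_{k\ge1}\kappa^k\le c_A/\beta$. Hence

$$\Delta\le4\left(\frac{Br^\alpha}{2\pi\kappa L}\right)^r.$$

Choosing $r=\lfloor(2\pi\kappa L/(eB))^{1/\alpha}\rfloor$ gives $\Delta\le4e^{-r}$.

**Finite smoothness.** Take $A=M$, $\beta=1$ and the preceding taper with $\alpha=2$. Condition (6) holds with $\rho=cL$ for a small $c=c(M,r)$. Thus $\Delta=O(L^{-r})$. □

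### C.3 The Sharp Analytic Lower Bound

For any schedule, write $\widehat\eta(\xi)=\sum_n\eta_ne^{-\mathrm i\xi n/P}$.

**Lemma C.3 (A ring that multiplies Fourier coefficients).** *If real numbers $\xi_1,\dots,\xi_J$ sum to $2\pi$, then some ring in $\mathcal G^1$ has*

$$\Delta\ge4^{-J}\prod_{a=1}^J|\widehat\eta(\xi_a)|.$$

*Proof.* Use states $(x,z)\in\mathbb R\times\mathbb C^J$. The carry fixes $x$ and multiplies $z_a$ by $e^{\mathrm i\xi_a/P}$. Define

$$p(\eta,z)=\sum_{a=1}^J\prod_{k<a}(z_k+\eta)\prod_{k>a}z_k,\qquad\text{so that}\qquad\eta\,p(\eta,z)=\prod_a(z_a+\eta)-\prod_az_a.$$

Let $\omega=e^{2\pi\mathrm i/P}$, and let $c$ have modulus one. The branches are

$$f_i(\eta,x,z)=\Big(4^{-J}\operatorname{Re}\big(c\,\omega^{-i}p(\eta,z)\big),\ (e^{\mathrm i\xi_a/P})_{a}\Big).$$

Each term of $p$ is a product of $J-1$ linear forms, each with norm at most one and modulus at most two on $\Omega$. Therefore

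$$\|D^kp\|\le J\,k!\binom{J-1}k2^{J-1-k}\le k!\,J3^{J-1}\le k!\,4^J,$$

and the ring belongs to $\mathcal G^1$.

Put $S_{a,n}=\sum_{m<n}\eta_me^{-\mathrm i\xi_am/P}$. At every entrance, induction shows that before call $n$,

$$z_a=e^{\mathrm i\xi_an/P}S_{a,n},\qquad z_a+\eta_n=e^{\mathrm i\xi_an/P}S_{a,n+1}.$$

Because the frequencies sum to $2\pi$,

$$\eta_np(\eta_n,z)=\omega^n\Big(\prod_aS_{a,n+1}-\prod_aS_{a,n}\Big).$$

At entrance $s$, this is multiplied by $\omega^{-s-n}$. The increments of $x$ telescope, and the output is

$$4^{-J}\operatorname{Re}\Big(c\,\omega^{-s}\prod_a\widehat\eta(\xi_a)\Big).$$

These outputs average to zero over $s$. Choose $c$ so that the output at $s=0$ equals the claimed bound. □

**Lemma C.4 (Logarithmic integral).** *Every schedule satisfies*

$$\int_0^{\pi P}\log\frac1{|\widehat\eta(\xi)|}\,\frac{d\xi}{\xi^2}\le\frac{\pi L}4.$$

*Proof.* Reversing the schedule preserves $|\widehat\eta|$, so assume $\bar n:=\sum_nn\eta_n\le K/2$. Let $q(z)=\sum_n\eta_nz^n$. For $0<x<1$, convexity gives $q(x)\ge x^{\bar n}$. Since $\log|q|$ is subharmonic,

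$$\frac1{2\pi}\int_{-\pi}^\pi\frac{1-x^2}{|e^{\mathrm i\theta}-x|^2}\log\frac1{|q(e^{\mathrm i\theta})|}\,d\theta\le\log\frac1{q(x)}\le\bar n\log\frac1x.$$

The integrand is even and nonnegative. Divide by $1-x$ and let $x\uparrow1$. Fatou's lemma and $|e^{\mathrm i\theta}-1|\le|\theta|$ give

$$\frac2\pi\int_0^\pi\log\frac1{|q(e^{\mathrm i\theta})|}\,\frac{d\theta}{\theta^2}\le\frac{LP}2.$$

Substitute $\theta=\xi/P$. □

**Proposition C.5 (Lower bound for every schedule).** *For all sufficiently large $L$, if a schedule has gap at most $e^{-\Gamma}$ on every ring in $\mathcal G^1$, then*

$$\Gamma\le\frac{\pi^2L}{2\log(L/\log^4L)}+\frac{19L}{\log^2L}.$$

*Proof.* Put $\Gamma'=\Gamma-19L/\log^2L$. We may assume $\Gamma'>0$. For $\xi\in[(\log^2L)/L,\ 1/\log^2L]$, set

$$j=\lfloor2\pi/\xi\rfloor,\qquad m=\lceil\xi L\rceil,\qquad\xi'=\frac{2\pi-j\xi}m.$$

Then $j+m\le9L/\log^2L$ and $0\le\xi'\le1/L$. The latter implies $|\widehat\eta(\xi')|\ge\cos1>1/2$. Apply Lemma C.3 to $j$ copies of $\xi$ and $m$ copies of $\xi'$:

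$$e^{-\Gamma}\ge8^{-(j+m)}|\widehat\eta(\xi)|^j.$$

Since $9\log8<19$,

$$\log\frac1{|\widehat\eta(\xi)|}\ge\frac{\Gamma'}j\ge\frac{\Gamma'\xi}{2\pi}.$$

Integrating over this range of $\xi$ in Lemma C.4 gives

$$\frac{\Gamma'}{2\pi}\log\frac L{\log^4L}\le\frac{\pi L}4.\qquad\square$$

Together with Subsection C.2, this proves (4).

### C.4 Lower Bounds for Plain Rings

Define a $P$-periodic function $\chi$ by $\chi(i)=1$ for $0\le i<\lfloor P/2\rfloor$, and $\chi(i)=-\lfloor P/2\rfloor/\lceil P/2\rceil$ on the remaining residues. It has mean zero and satisfies $\frac12\le|\chi|\le1$. On states $(t,x)\in\mathbb R^2$, take

$$f_i(t,x)=(1,\ a\chi(i)\psi(t)),$$

with $a>0$ and $\psi$ chosen below. Every entrance has $t_n=\sum_{m<n}\eta_m$. The outputs average to zero, so

$$\Delta\ge a\Big|\sum_n\chi(n)\eta_n\psi(t_n)\Big|.\tag{7}$$

**Constant scales.** With $a=1$ and $\psi(t)=t$, the right side equals $\lfloor P/2\rfloor/(2LP)\ge1/(6L)$. This completes Theorem 1.

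**Arbitrary scales.** Let $\sigma=\operatorname{sign}\chi(n)$ on $[t_n,t_{n+1})$, and let $\sigma=0$ outside $[0,1)$. The runs of equal sign divide $[0,1)$ into $2L$ intervals, some possibly empty. Put $\delta=1/(40L)$ and $\Lambda=240L$.

The Fejér density $F(t)=(1-\cos\Lambda t)/(\pi\Lambda t^2)$ has mass at most $4/(\pi\Lambda\delta)<1/4$ outside $[-\delta,\delta]$. Set $\psi(t)=(\sigma*F)(t+\delta)$. Then $|\psi|\le1$, and its Fourier transform is supported in $[-\Lambda,\Lambda]$. Bernstein's inequality gives $|\psi^{(k)}|\le\Lambda^k$.

Call $n$ *good* if $[t_n,t_n+2\delta)$ lies in the interval of its run. For good $n$, the value $\psi(t_n)$ has the sign of $\chi(n)$ and modulus at least $1/2$. The other calls have total scale at most $2\delta$ in each run, hence at most $1/10$ overall. By (7),

$$\Delta\ge a\Big(\frac14\cdot\frac9{10}-\frac1{10}\Big)=\frac a8.$$

The ring lies in $\mathcal C^r$ for $a=\Lambda^{-r}$. For any $\alpha\ge1$, it lies in $\mathcal G^\alpha$ for $a=\exp(-\alpha\Lambda^{1/\alpha})$, because

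$$\frac{\Lambda^k}{k!^\alpha}=\Big(\frac{\Lambda^{k/\alpha}}{k!}\Big)^\alpha\le\exp(\alpha\Lambda^{1/\alpha}).$$

This completes Theorem 2. □

### C.5 Proof of the Reversal Bound

Let $m_i=\sum_{\ell=0}^{L-1}\eta_{\ell P+i}$ be the total scale at position $i$.

**1. Unbalanced schedules.** Suppose some $m_i>1/(8L)$. Another position has total at most $1/P\le1/(16L)$. Let branch zero have $x$-component one, and let all other components and branches vanish. Entrance $s$ then outputs $m_{-s\bmod P}$, so two cyclic orders differ by at least $1/(16L)$.

**2. A linear dependence.** Otherwise, put $\theta=1/(4L)$ and

$$v_i=(\eta_{\ell P+i})_{\ell<L},\qquad\tilde v_i=v_{P-1-i},\qquad V_i=(v_i,\tilde v_i)\in\mathbb R^{2L}.$$

The vectors $v_i$ and $\tilde v_i$ list the scales of group $i$ in the forward and reversed orders. We have $\|V_i\|_1\le\theta$ and $\sum_i\|V_i\|_1=2$. Cutting greedily gives at least $4L\ge2L+1$ consecutive intervals of indices, each of total mass in $[\theta,2\theta)$.

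The sums of $V_i$ over $2L+1$ of these intervals are linearly dependent. Normalize a dependence so that its largest coefficient has modulus one. Let $a_i$ be the coefficient of the interval containing $i$, or zero if there is none. Define

$$Z_i=(X_i,\tilde X_i)=\sum_{k<i}a_kV_k.$$

Then $Z_P=0$. Across an interval with coefficient $\pm1$, the vector $Z$ moves by at least $\theta/\sqrt{2L}$ in Euclidean norm. Hence some index $I$ satisfies $\|Z_I\|_2^2\ge\theta^2/(8L)$.

**3. The ring.** On states $(u,x)$, take

$$f_i(\eta,u,x)=\Big(a_i,\ \tfrac12\mathbf 1_{\{i<I\}}\,a_i\big(u+\tfrac12a_i\eta\big)\Big).$$

Since $Z_P=0$, the coordinate $u$ returns to zero after each pass, in both orders. Its values just before group $i$, listed over the passes, form the vector $X_i$ in the forward order and $-\tilde X_{i+1}$ in the reversed order. The total contributions of a group $i<I$ to $x$ are therefore

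$$\tfrac14\big(\|X_{i+1}\|_2^2-\|X_i\|_2^2\big)\qquad\text{and}\qquad-\tfrac14\big(\|\tilde X_{i+1}\|_2^2-\|\tilde X_i\|_2^2\big),$$

respectively. Summing over $i<I$, the outputs differ by $\frac14\|Z_I\|_2^2\ge1/(512L^3)$. □

### C.6 Proofs of the Corollaries

*Proof of Corollary 4.* Cross-entropy is 2-Lipschitz in the maximum norm of the logits, so Theorem 1 gives the first claim.

For the derivative, consider the ring with states $(h,\dot h)$, carry $Q\oplus Q$, input $(h_*,0)$, readout $R\dot h$, and branches

$$\big(f_i,\ D_hf_i\,\dot h+\dot f_i\big).$$

Its output is the derivative of the original logit. Its reachable states satisfy $\|\dot h\|\le Me^{M^2}$, so it belongs to $\mathcal G^1$ with a larger constant depending only on $M$. Theorem 1 therefore applies to the logit derivatives too.

The derivative of cross-entropy at logits $z$ and one-hot target $y$ is $\langle\operatorname{softmax}(z)-y,\dot z\rangle$. For bounded $\dot z$, this is Lipschitz in $(z,\dot z)$ under the maximum norm. Averaging over the data proves the second claim. □

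*Proof of Corollary 5.* Let $\mathsf U$ be the orthogonal map that relabels the groups cyclically, so that $\ell_s(\mathsf U\Theta;D)=\ell_{s+1}(\Theta;D)$. Then $\widehat R_{e+1,b}(\mathsf U\Theta)=\widehat R_{e,b}(\Theta)$, and hence

$$\nabla\widehat R_{e+1,b}(\mathsf U\Theta)=\mathsf U\nabla\widehat R_{e,b}(\Theta).$$

Let $\Theta_N$ be the final iterate. Since $\mathsf U\Theta_0=\Theta_0$, the vector $\mathsf U^k\Theta_N$ is the final state of the training ring at entrance $kJ_{\rm ep}$. Theorem 1 gives $\|\mathsf U^k\Theta_N-\Theta_N\|\le\epsilon_L$. The average of $\mathsf U^k\Theta_N$ over $k\in\mathbb Z_P$ is tied, which proves the first claim.

For the second, we adapt the variance calculation of Anonymous (2026, Equation 423). Take $\Theta\in\mathbb R^P$, $\Theta_0=0$ and $\ell_s(\Theta;D_{k,b})=-d_k\Theta_s$, where $d\ne0$ has mean zero. Let $\pi_e$ be the assignment in epoch $e$, and let $\bar\eta_e$ be that epoch's total scale. Then

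$$\Theta_N=\frac TP\sum_e\bar\eta_e\,(d\circ\pi_e),$$

which is orthogonal to the tied subspace. For independent uniform permutations, all cross terms have mean zero, even if $\pi_0$ is fixed. Therefore

$$\mathbb E\|\Theta_N\|^2=\frac{T^2\|d\|^2}{P^2}\sum_e\bar\eta_e^2\ge\frac{T^2\|d\|^2}{P^2E}.\qquad\square$$
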